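# Median Regression Solves Exactly the Metric Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any prediction problem with finitely many labels can be solved by embedding the labels in a vector space and regressing their mean. For multiclass classification, regressing their geometric median works too. We ask which other problems can be solved with a median when both the embedding and the norm are free. We prove that a loss between labels can be solved in this way if and only if it is a metric. The surrogate then has dimension proportional to the rank of the loss and satisfies a linear calibration inequality. The norm matters: among graph distances, strictly convex norms only solve complete graphs and paths. For ranking with the Kendall loss, where every Euclidean embedding fails, we give an explicit norm whose dimension is optimal up to a constant factor.

## 1 Introduction

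A standard way to learn a discrete output is to embed each label $y$ as a vector $\varphi(y)$, regress $\varphi(Y)$ on the input, and decode the result. With least squares, this works for every loss on a finite set, in a dimension given by the rank of the loss (Ciliberto et al., 2016; Ramaswamy and Agarwal, 2016).

In his thesis, Cabannes (2022; see also Cabannes et al., 2022) replaces the mean by the geometric median. The motivation is annotation cost: a stochastic gradient of the absolute deviation only requires asking on which side of a hyperplane through the current prediction the label falls. He shows that the Euclidean median of one-hot vectors is consistent for the 0-1 loss. He reports knowing no general theory of this surrogate, and lists a calibration inequality and a version for ranking as desirable.

This paper asks the question behind those remarks. *Which losses can be learned with a median, for some embedding and some norm?* There is one visible obstruction. When a label carries half of the mass, it is a median regardless of the rest of the distribution. We show that this is the only obstruction.

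### 1.1 Contributions

- In Section 3, we characterize the losses that admit a consistent median surrogate. For a loss of rank $r$ on $m$ labels, the surrogate has dimension $r+O(\log m)$ and a linear calibration inequality.
- In Section 4, we show that strictly convex norms fail on every graph distance except complete graphs and paths. We also calibrate the original multiclass surrogate, with the optimal exponent.
- In Section 5, we give a calibrated median surrogate for ranking $k$ items. Its dimension is $k^2+O(k\log k)$, and its norm is evaluated in linear time.

### 1.2 Related work

**Convex surrogates.** Every finite loss is embedded by a polyhedral surrogate, and embeddings can be recognized by comparing minimal risks (Finocchiaro et al., 2019). Such surrogates have linear calibration inequalities, while smooth and strongly convex ones do not (Frongillo and Waggoner, 2021). We reuse the comparison of minimal risks. Those works may choose a different convex function for each label, whereas we must use translates of a single norm. We also borrow from Ramaswamy et al. (2015) the idea that a majority label can be detected in logarithmic dimension.

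**Max-margin losses.** The closest result we know is due to Nowak-Vila et al. (2022). For symmetric losses, they show that the structured SVM can only be consistent for metrics in which every triple has a common geodesic point. This excludes the 0-1 loss. Fei and Luo (2026) show that their condition is not sufficient for the argmax decoding.

**Location theory.** Medians in normed spaces are known as Fermat–Weber points. The majority obstruction is a theorem of Witzgall (1964); see Comăneci and Plastria (2023) for extensions. Non-Euclidean medians may leave the convex hull of the data (Moran et al., 2025), and our constructions use this freedom. Euclidean medians of embedded objects serve as a heuristic for consensus problems (Nienkötter and Jiang, 2022).

## 2 Median surrogates

In this section, we define median surrogates and state the condition they impose on the loss.

Let $\mathcal Y$ be a set of $m\ge3$ labels, $\mathcal Z$ a compact metric space of predictions, and $\ell:\mathcal Z\times\mathcal Y\to\mathbb R$ a continuous loss. Write $\psi(z)=\ell(z,\cdot)\in\mathbb R^{\mathcal Y}$. The *rank* $r$ of $\ell$ is the dimension of the affine hull of $\psi(\mathcal Z)$.

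Risks decouple over inputs, so we work with a single conditional distribution $p\in\Delta_{\mathcal Y}$ and set
$$\mathcal R(z,p)=\mathbb E_{Y\sim p}[\ell(z,Y)],\qquad \mathcal R^*(p)=\min_z\mathcal R(z,p),\qquad \mathcal E(z,p)=\mathcal R(z,p)-\mathcal R^*(p).$$

**Definition 1 (Median surrogate).** A median surrogate is a finite-dimensional normed space $V$ with a map $\varphi:\mathcal Y\to V$. Its risk is
$$\mathcal R_S(u,p)=\mathbb E_{Y\sim p}\|u-\varphi(Y)\|,$$
with minimum $\mathcal R_S^*(p)$ and excess $\mathcal E_S(u,p)$. Its minimizers are the *medians* of $p$. The surrogate is *consistent* for $\ell$ if some decoding $d:V\to\mathcal Z$ satisfies $\mathcal E(d(u),p)=0$ whenever $u$ is a median of $p$.

A *randomized decoding* maps $u$ to a random prediction $\hat z(u)$ whose law depends only on $u$. Our calibration inequalities are pointwise, and extend to predictors $g:\mathcal X\to V$ by Jensen's inequality.

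For every label $j$, the triangle inequality gives Witzgall's bound
$$\mathcal R_S(u,p)\ \ge\ \mathcal R_S(\varphi(j),p)+(2p_j-1)\,\|u-\varphi(j)\|.\tag{1}$$
Hence $\varphi(j)$ is a median as soon as $p_j\ge1/2$. Taking $z_j=d(\varphi(j))$ shows that the following condition is necessary for consistency.

**Assumption 1 (Majority condition).** For each $j\in\mathcal Y$, some $z_j\in\mathcal Z$ is optimal for every $p$ with $p_j\ge1/2$.

Such distributions are the mixtures of the $(\delta_j+\delta_y)/2$ for $y\in\mathcal Y$, so it is enough to check those. After subtracting a function of $y$ and rescaling, Assumption 1 reads
$$\ell(z_j,j)=0,\qquad 0\le\ell\le1,\qquad \ell(z_j,y)\le\ell(z,j)+\ell(z,y)\quad\text{for all }z,j,y.\tag{2}$$
Averaging the last inequality over $y\neq j$ gives $\mathcal R(z_j,p)-\mathcal R(z,p)\le(1-2p_j)\,\ell(z,j)$. Therefore
$$\mathcal E(z_j,p)\le\max(0,\,1-2p_j).\tag{3}$$

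**Remark 2 (Comparison queries).** General norms keep the property that motivated median surrogates. Fix $u\notin\varphi(\mathcal Y)$ and let $U$ be uniform on a Euclidean sphere. For pairwise non-parallel vectors $x$, the functions $U\mapsto\operatorname{sign}\langle x,U\rangle$ are linearly independent, since each jumps across its own hyperplane. Subgradients of a norm can be chosen odd and constant along rays. Hence there is a function $\tau$, depending on $u$, such that $\operatorname{sign}\langle u-\varphi(y),U\rangle\,\tau(U)$ is an unbiased subgradient for every $y$. We do not study its variance.

## 3 Characterization of the solvable losses

In this section, we show that the majority condition is sufficient, and draw two consequences.

**Theorem 1 (Characterization).** *A loss admits a consistent median surrogate if and only if it satisfies Assumption 1. In that case, under the normalization (2), there is a median surrogate with*
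$$\dim V\le r+\lceil100\log m\rceil,\qquad \max_{y,y'}\|\varphi(y)-\varphi(y')\|\le17,$$
*whose minimal risk is*
$$\mathcal R_S^*(p)=\mathcal R^*(p)+8\min\big(1,\ 2-2\|p\|_\infty\big).\tag{4}$$
*It has a randomized decoding $\hat z$ and a deterministic decoding $d$ such that, for all $u$ and $p$,*
$$\mathbb E\,\mathcal E(\hat z(u),p)\le\mathcal E_S(u,p),\qquad \mathcal E(d(u),p)\le(r+1)\,\mathcal E_S(u,p).$$
*The norm is polyhedral when $\mathcal Z$ is finite.*

*Sketch, details in Appendix A.* We represent a prediction $z$ by $(0,\psi(z))$ and a label $y$ by $(s_y,\psi(z_y))$, where the $s_y$ are nearly orthogonal. We take the largest norm for which these two points are within distance $8+\ell(z,y)$. The difficulty is to show that no other point of the space has a smaller risk. For each $p$ without a majority, we certify this with 1-Lipschitz affine functions whose average is constant. The Lipschitz constraints become tight as some $p_j$ approaches $1/2$, and (2) is what keeps them satisfied. ∎

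**Corollary 3 (Metric losses).** *Let $\mathcal Z=\mathcal Y$, and let $\ell$ be zero on the diagonal and positive elsewhere. Then $\ell$ admits a consistent median surrogate if and only if it is a metric. The surrogate of Theorem 1 then has dimension at most $71r$.*

**Example 1 (Usual losses).** The Hamming, Jaccard, Kendall and tree distances can all be learned with a median. Asymmetric classification costs and the squared ordinal loss cannot. Neither can the F-score loss, which violates the triangle inequality on $\{1\},\{1,2\},\{2\}$. Classification with abstention at cost $\alpha>0$ can be learned if and only if $\alpha\ge1/2$.

Unlike the mean of one-hot vectors, a median does not always determine $p$. The next result shows that (1) is the only loss of information common to all norms.

**Corollary 4 (What a median must forget).** *There is a median surrogate of dimension at most $m+\lceil100\log m\rceil$ such that, whenever $\|p\|_\infty<1/2$, no median of $p$ is a median of any other distribution.*

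## 4 Limits of the Euclidean median

In this section, we return to the Euclidean surrogate. We calibrate it, and show that it hardly extends to other graph distances. Proofs are in Appendix B.

**Proposition 5 (Multiclass calibration).** *For the 0-1 loss, with $\varphi(y)=e_y$, the Euclidean norm and $d(u)\in\arg\max_yu_y$,*
$$\mathcal E(d(u),p)\le4\,\mathcal E_S(u,p)^{1/2}.$$
*The exponent $1/2$ cannot be improved by any decoding.*

**Theorem 2 (Strictly convex norms).** *Let $\ell$ be a metric on $\mathcal Z=\mathcal Y$, and consider a consistent median surrogate with a strictly convex norm. If three distinct labels satisfy $\ell(y,z)+\ell(z,y')=\ell(y,y')$, then $\varphi(z)$ lies in the open segment between $\varphi(y)$ and $\varphi(y')$.*

*The shortest-path metric of a connected unweighted graph admits such a surrogate if and only if the graph is complete or is a path.*

Among graph distances, the Euclidean median therefore solves only multiclass classification and ordinal regression. In every dimension, it fails for the Hamming loss on two or more bits, and for the Kendall loss on three or more items.

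## 5 Application to ranking

In this section, we replace the norm of Theorem 1, which is defined by $|\mathcal Y||\mathcal Z|$ vectors, with an explicit one.

Let $\mathcal Z=\mathcal Y\subset\{-1,1\}^D$, and let $\ell(z,y)$ be the fraction of coordinates where $z$ and $y$ differ. The Kendall loss on $k$ items corresponds to $D=\binom k2$, with one coordinate per pair. In this section and in Appendix C, we use the normalized quantities
$$\langle x,x'\rangle=\frac1D\sum_ix_ix_i',\qquad |x|_1=\frac1D\sum_i|x_i|,\qquad |x|_2^2=\langle x,x\rangle,$$
so that $\ell(z,y)=(1-\langle z,y\rangle)/2$. We write $\mu=\mathbb E_p[Y]$, and $\operatorname{clip}$ for the projection onto $[-1,1]^D$.

We need maps $\gamma_1,\dots,\gamma_N:\mathcal Y\to\mathbb Z/3\mathbb Z$ such that any three distinct labels take three different values under some $\gamma_i$. This is a perfect hash family (see Körner and Marton, 1988). With $N=\lceil12\log m\rceil$, random linear forms modulo 3 work with probability at least $5/6$ (Appendix C).

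Let $\mathcal M$ be the space of $N\times3$ matrices whose rows have a common sum $\eta(M)$, with norm $\|M\|_{\mathcal M}=\max_i\sum_a|M_{ia}|$. Let $C(y)\in\mathcal M$ have as $i$-th row the one-hot encoding of $\gamma_i(y)$. Set $B=2D$ and $V=\mathbb R^D\times\mathbb R^D\times\mathcal M$, and define $\varphi(y)=(y,y,C(y))$ and
$$\|(v,x,M)\|=B\|M\|_{\mathcal M}+\inf_{\delta>\|v\|_\infty}\left\{2B\delta+\max\Big(|x|_1,\ |\eta(M)|+\frac{|x|_2^2}{2\delta}\Big)\right\}.\tag{5}$$
Evaluating (5) takes one pass over the coordinates and an elementary minimization in one variable.

**Theorem 3 (Explicit surrogate).** *Formula (5) defines a norm in dimension $2D+2N+1$, for which the labels are within distance $12D+2$ of each other.*

1. *If $\|p\|_\infty<1/2$, every median $(v,w,M)$ satisfies*
$$\operatorname{clip}(w)=\operatorname{clip}(\mu/\theta),\qquad\text{where}\quad\theta=\min\big(1,\ B(1-2\|p\|_\infty)\big).$$
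2. *If $\|p\|_\infty\ne1/2$, then for every median, any maximizer of $\langle z,\operatorname{clip}(w)\rangle$ over $z\in\mathcal Y$ is optimal.*
3. *The surrogate is consistent, and a randomized decoding satisfies $\mathbb E\,\mathcal E(\hat z(u),p)\le3\,\mathcal E_S(u,p)^{1/2}$ for all $u$ and $p$.*

*Sketch, details in Appendix C.* The first block sets the scale $\delta$ to one for every label. The third block puts a weight $\theta$ on the second term of the maximum. The second block then minimizes $(1-\theta)$ times the $\ell^1$ loss plus $\theta$ times the least-squares loss. As a label approaches the majority, $\theta$ vanishes, but the coordinates that get clipped are too large to be overturned by the optimal prediction. ∎

**Remark 6 (Dimension for ranking).** Ramaswamy and Agarwal (2016) show that if a full-support distribution gives all predictions the same risk, every calibrated convex surrogate has dimension at least $r-1$. For the Kendall loss, the uniform distribution qualifies and $r=\binom k2$. Since $\log m\le k\log k$, Theorem 1 is within a factor $1+o(1)$ of the best convex surrogate, and Theorem 3 is within a factor $2+o(1)$.

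## 6 Conclusion

Median regression solves a loss between labels exactly when that loss is a metric. It then needs barely more dimensions than least squares, and it can be calibrated linearly. The norm has to be designed for the task, since strictly convex norms already fail for the Hamming and Kendall losses.

Our results concern population risks, and they leave two practical questions open. The decodings behind the calibration inequalities of Theorems 1 and 3 come from a minimax argument, and we do not claim that they are efficient. The variance in Remark 2, which would determine the cost of these surrogates in active labeling, also remains to be bounded.

## Appendix A. Proofs for Section 3

### A.1 Two lemmas

The first lemma is a standard form of the comparison of minimal risks.

**Lemma 7 (Domination).** *Let $\mathcal T\subset\mathbb R^{\mathcal Y}$ be compact, with $\mathcal R_S^*(p)=\min_{T\in\mathcal T}\langle p,T\rangle$ for all $p$. For every $u\in V$, there is a finitely supported random $T\in\mathcal T$ such that $\mathbb E[\langle p,T\rangle-\mathcal R_S^*(p)]\le\mathcal E_S(u,p)$ for all $p$.*

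*Proof.* Let $L=(\|u-\varphi(y)\|)_y$. By assumption, $\max_p\min_{T\in\operatorname{Conv}\mathcal T}\langle p,T-L\rangle\le0$. By the minimax theorem, some element of $\operatorname{Conv}\mathcal T$ is coordinatewise at most $L$. ∎

The admissible mixtures of $m+1$ atoms form a compact-valued correspondence in $u$ with closed graph, so they can be selected measurably.

Let $n=\lceil100\log m\rceil$, and fix unit vectors $s_y\in\mathbb R^n$ with $|\langle s_y,s_j\rangle|\le1/5$ for $y\ne j$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $m(m-1)e^{-n/50}<1$.

**Lemma 8 (Balanced linear forms).** *If $q\in\Delta_{\mathcal Y}$ and $\|q\|_\infty<1/2$, there are linear forms $\alpha_y$ on $\mathbb R^n$ with*
$$\alpha_y(s_y)=1,\qquad\sum_yq_y\alpha_y=0,\qquad-\tfrac12-q_j\le\alpha_y(s_j)\le\tfrac12\quad\text{for }j\ne y.$$

*Proof.* For $k\ne y$, let $\beta_{yk}=\langle s_y-s_k,\cdot\rangle/(1-\langle s_y,s_k\rangle)$. Then $\beta_{yk}=-\beta_{ky}$. This form equals $1$ at $s_y$ and $-1$ at $s_k$, and is at most $1/2$ in absolute value at every other $s_j$.

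We average these forms with the two-unit sampling design of Brewer (1963) and Durbin (1967). Set $o_k=1-2q_k$, $\Lambda=1+\sum_kq_k/o_k$, and
$$P_{yk}=\frac{q_k}{\Lambda}\Big(\frac1{o_y}+\frac1{o_k}\Big)\quad(k\ne y),\qquad\alpha_y=\sum_{k\ne y}P_{yk}\,\beta_{yk}.$$
Since $(1-q_y)/o_y-q_y/o_y=1$, each row of $P$ sums to one, so $\alpha_y(s_y)=1$. Since $q_yP_{yk}$ is symmetric, $\sum_yq_y\alpha_y=0$.

The bound $\alpha_y(s_j)\le1/2$ holds term by term. For the lower bound, note that
$$1-P_{yj}\ge\frac{1-q_y-q_j}{\Lambda o_y}=\frac{o_y+o_j}{2\Lambda o_y}.$$
This gives $o_jP_{yj}\le2q_j(1-P_{yj})$, that is, $P_{yj}\le2q_j$. Hence $\alpha_y(s_j)\ge-P_{yj}-(1-P_{yj})/2\ge-1/2-q_j$. ∎

### A.2 Proof of Theorem 1

Necessity was shown in Section 2. We now assume (2).

**The norm.** In $\mathbb R^n\times\mathbb R^{\mathcal Y}$, set
$$\varphi(y)=(s_y,\psi(z_y)),\qquad\chi(z)=(0,\psi(z)).$$
The affine hull of these points has dimension at most $n+r$. By choosing an origin, we identify it with its direction $V$, which is spanned by the vectors $\chi(z)-\varphi(y)$. We give $V$ the norm with unit ball
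$$\operatorname{Conv}\left\{\pm\frac{\chi(z)-\varphi(y)}{8+\ell(z,y)}\ :\ z\in\mathcal Z,\ y\in\mathcal Y\right\}.$$
An affine function $f$ is 1-Lipschitz for this norm if and only if
$$|f(\varphi(j))-f(\chi(z))|\le8+\ell(z,j)\quad\text{for all }z,j.\tag{6}$$

**Upper bound in (4).** By construction, $\mathcal R_S(\chi(z),p)\le8+\mathcal R(z,p)$. Passing through $\chi(z_j)$ gives $\|\varphi(j)-\varphi(y)\|\le16+\ell(z_j,y)\le17$. If $p_j\ge1/2$, it follows that $\mathcal R_S(\varphi(j),p)\le16(1-p_j)+\mathcal R^*(p)$.

**A certificate when $\|p\|_\infty<1/2$.** Set
$$\omega_y=1-2p_y\in(0,1],\qquad\kappa=\Big(\sum_yp_y/\omega_y\Big)^{-1},\qquad c_y=\kappa/\omega_y.$$
For every $j$, we have $1/\kappa\ge p_j/\omega_j+1-p_j=(\omega_j^{-1}+\omega_j)/2$. Therefore
$$\kappa\le\min(1,2\omega_j),\qquad c_y\le2,\qquad\sum_yp_yc_y=1.\tag{7}$$

For $w\in\mathbb R^{\mathcal Y}$, let $\lambda_y(w)=w_y-c_y\big(\langle p,w\rangle-\mathcal R^*(p)\big)$. Then $\sum_yp_y\lambda_y$ is the constant $\mathcal R^*(p)$. We abbreviate $\lambda_y(\psi(z))$ as
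$$\lambda_y(z)=\ell(z,y)-c_y\,\mathcal E(z,p)\in[-2,\ \ell(z,y)].$$
Set $A_y=8+\lambda_y(z_y)$. By (3), $8-\kappa\le A_y\le8$. Let $q$ be the distribution proportional to $(p_yA_y)_y$. By (7),
$$q_j\le p_j+\frac{p_j\kappa}{8-\kappa}\le p_j+\frac{\omega_j}7\le\frac12-\frac{\omega_j}4.$$
Lemma 8 thus applies to $q$, and its forms satisfy
$$-4\le-A_y\,\alpha_y(s_j)\le8-2\omega_j\qquad\text{for }j\ne y.\tag{8}$$
Define $f_y(v,w)=8+\lambda_y(w)-A_y\alpha_y(v)$. Then $f_y(\varphi(y))=0$, and $\sum_yp_yf_y$ is the constant $8+\mathcal R^*(p)$.

**Each $f_y$ satisfies (6).** For $j=y$, this holds because $f_y(\chi(z))\in[6,\,8+\ell(z,y)]$. For $j\ne y$,
$$f_y(\varphi(j))-f_y(\chi(z))=\lambda_y(z_j)-\lambda_y(z)-A_y\alpha_y(s_j),$$
which is at least $-3-4=-7$. By (8), it remains to prove
$$\lambda_y(z_j)-\lambda_y(z)\le\ell(z,j)+2\omega_j.\tag{9}$$
Let $g=\ell(z,j)+\ell(z,y)-\ell(z_j,y)$, which is nonnegative by (2). Separating the labels $j$ and $y$ from the others,
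$$\mathcal R(z,p)-\mathcal R(z_j,p)\le p_yg+(p_j-p_y)\,\ell(z,j)+1-p_j-p_y\le p_yg+\max(\omega_j,\omega_y).$$
Hence
$$\lambda_y(z_j)-\lambda_y(z)\le\ell(z,j)-(1-c_yp_y)\,g+c_y\max(\omega_j,\omega_y).$$
By (7), we have $c_yp_y\le1$, $c_y\omega_j\le2\omega_j$ and $c_y\omega_y=\kappa\le2\omega_j$. This proves (9).

**Lower bound in (4).** We obtain $\|u-\varphi(y)\|\ge f_y(u)$ for all $u$, so $\mathcal R_S^*(p)\ge8+\mathcal R^*(p)$. Since $m\ge3$, this extends by continuity to $\|p\|_\infty\le1/2$.

If $p_j>1/2$, write $p=tp'+(1-t)\delta_j$ with $p'_j=1/2$ and $t=2-2p_j$. Then
$$\mathcal R_S^*(p)\ge t\,\mathcal R_S^*(p')\ge8t+t\,\mathcal R(z_j,p')=8t+\mathcal R^*(p).$$

**Calibration.** Consider the abstention loss on $a\in\mathcal Y\cup\{\bot\}$, given by $b(\bot,y)=1$ and $b(j,y)=2\cdot\mathbf 1_{j\ne y}$. Its minimal risk is $\min(1,2-2\|p\|_\infty)$. By (4), Lemma 7 applies to the vectors $T=\psi(z)+8\,b(a,\cdot)$. Each of them satisfies $\langle p,T\rangle-\mathcal R_S^*(p)\ge\mathcal E(z,p)$. The component $z$ is the required randomized decoding $\hat z(u)$.

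By Carathéodory's theorem, $\mathbb E\,\psi(\hat z(u))$ is a convex combination of at most $r+1$ vectors $\psi(z)$. Let $d(u)$ be the prediction with the largest weight, which is at least $1/(r+1)$. Since $\mathcal E(z,p)$ is nonnegative and affine in $\psi(z)$, we get $\mathcal E(d(u),p)\le(r+1)\,\mathbb E\,\mathcal E(\hat z(u),p)$. ∎

### A.3 Proof of Corollary 3

Optimality for $\delta_j$ forces $z_j=j$. Assumption 1 then reads $\ell(j,y)\le\ell(z,j)+\ell(z,y)$ for all $z,j,y$. Taking $z=y$ gives symmetry, after which this is the triangle inequality. The converse is immediate.

For the dimension, we use a theorem of Danzer and Grünbaum (1962). It states that a subset of $\mathbb R^r$ has at most $2^r$ points if any two of its points lie on two distinct parallel supporting hyperplanes.

View the labels as coordinate forms on the $r$-dimensional span of the vectors $\psi(j)-\psi(k)$. For $j\ne k$, the quantity $\ell(j,y)-\ell(k,y)$ attains its minimum $-\ell(j,k)$ at $y=j$ and its maximum $\ell(j,k)$ at $y=k$. Hence $m\le2^r$, and $r+\lceil100\log m\rceil\le71r$. ∎

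### A.4 Proof of Corollary 4

Take $\mathcal Z=\mathcal Y\times[0,1]\times\Delta_{\mathcal Y}$ and
$$\ell\big((j,t,w),y\big)=(1-t)\,b(j,y)+t+t^2\|w-e_y\|_2^2.$$
This loss is nonnegative, and $\ell(z,y)+\ell(z,y')\ge2$ for $y\ne y'$. So Assumption 1 holds with $z_j=(j,0,e_j)$. Since $r\le m$, Theorem 1 gives a consistent surrogate of the stated dimension.

Let $\|p\|_\infty<1/2$. The derivative of $\mathcal R((j,t,w),p)$ at $t=0$ is $2p_j-1<0$, so optimal predictions have $t>0$. If $u$ is a median of both $p$ and $p'$, then $d(u)=(j,t,w)$ is optimal for both. As $t>0$, this forces $w=p$ and $w=p'$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 5

Let $k=d(u)$, let $j$ be a mode of $p$, and suppose $\varepsilon=p_j-p_k>0$. Projecting $u$ onto the simplex does not increase its risk and keeps $k$ among its largest coordinates. We may thus assume $u\in\Delta_{\mathcal Y}$.

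Let $\bar u$ be obtained by replacing $u_j$ and $u_k$ with their average. The risk is $\varepsilon\|u-e_j\|$ plus a convex function symmetric in $(u_j,u_k)$. Averaging does not increase the second term. It does not increase the first either, because $u_k\ge u_j$.

All coordinates of $\bar u$ are at most $1/2$, so all distances $\|\bar u-e_y\|$ lie in $[1/2,\sqrt2]$. The distances to $e_j$ and $e_k$ are equal. Moving by $t(e_j-e_k)$ changes the squared distances by $2t^2-2t$ for $j$, by $2t^2+2t$ for $k$, and by $2t^2$ otherwise. Using $\sqrt{a^2+x}\le a+x/(2a)$, we get for $t\ge0$
$$\mathcal R_S\big(\bar u+t(e_j-e_k),p\big)-\mathcal R_S(\bar u,p)\le-\varepsilon t/\sqrt2+2t^2.$$
The choice $t=\varepsilon/(4\sqrt2)$ gives $\mathcal E_S(u,p)\ge\varepsilon^2/16$.

For the exponent, let $p^0$ be uniform on three labels and let $u^0$ be their barycenter. At $u^0$, the risk $\mathcal R_S(\cdot,p^0)$ has zero gradient and a positive definite Hessian. Hence $\mathcal E_S(u^0,p)=O(\varepsilon^2)$ for $p=(1-\varepsilon)p^0+\varepsilon\delta_y$. Any decoding of $u^0$ gives probability at most $1/3$ to one of the three labels. Taking that label as $y$, its expected excess is at least $2\varepsilon/3$. ∎

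### B.2 Proof of Theorem 2

**Geodesics are straight.** Considering Dirac distributions shows that $d(\varphi(y))=y$, so $\varphi$ is injective. Let $f$ and $g$ be linear forms of norm one that norm $\varphi(z)-\varphi(y)$ and $\varphi(y')-\varphi(y)$ respectively.

Suppose these two vectors point in different directions. By strict convexity, $f$ and $g$ each attain their norm at a single unit vector, so $\|f+g\|_*<2$. Choose $c\in(0,2)$ with $c\ge\|f+g\|_*$, and let $p$ be proportional to $c\,\delta_y+\delta_z+\delta_{y'}$. For every $x\in V$,
$$(c+2)\big(\mathcal R_S(\varphi(y)+x,p)-\mathcal R_S(\varphi(y),p)\big)\ge c\|x\|-(f+g)(x)\ge0.$$
So $\varphi(y)$ is a median. But $y$ is not optimal, since
$$(c+2)\big(\mathcal R(y,p)-\mathcal R(z,p)\big)=(2-c)\,\ell(y,z)>0.$$
Hence $\varphi(z)$ lies on the ray from $\varphi(y)$ through $\varphi(y')$. Exchanging $y$ and $y'$ places it in the open segment.

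**A triangle is never embedded in a line.** Let $a,b,c$ be mutually adjacent, with $\varphi(b)$ between $\varphi(a)$ and $\varphi(c)$. For the weights $(0.4,0.3,0.3)$, the triangle inequality shows that $\varphi(b)$ is a median. Yet $b$ has risk $0.7$ and $a$ has risk $0.6$.

**Classification of graphs.** Suppose the graph contains a triangle and is not complete. Take a maximal clique $K$ with at least three vertices. Some $x\notin K$ is adjacent to a vertex $b\in K$ and not to a vertex $a\in K$. So the images of $x,b,a$ are collinear. Let $c$ be a third vertex of $K$. If $c$ is adjacent to $x$, the images of $x,c,a$ are collinear. Otherwise those of $x,b,c$ are. In both cases the triangle $abc$ is embedded in a line, a contradiction.

Suppose now that there is no triangle. Any two neighbors of a vertex are then embedded in opposite directions from it, so all degrees are at most two. An extreme point of $\varphi(\mathcal Y)$ cannot have two neighbors, so the graph is a path.

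Conversely, complete graphs are solved by Proposition 5. The path $\{1,\dots,m\}$ is solved by $\varphi(y)=y\in\mathbb R$ and rounding, since the medians form an interval with integer endpoints. ∎

## Appendix C. Proof of Theorem 3

**The hash family.** Three distinct sign vectors never sum to zero modulo 3, so they are affinely independent over $\mathbb Z/3\mathbb Z$. A uniformly random linear form thus separates them with probability $2/9$. The failure probability is at most $\binom m3(7/9)^N\le1/6$.

**The norm.** The infimum in (5) is a partial minimization of a convex, positively homogeneous function over a convex cone. So (5) is convex, homogeneous and even. It is at least $B\|M\|_{\mathcal M}+2B\|v\|_\infty+|x|_1$, hence it is a norm. For $j\ne y$, it gives $\|\varphi(j)-\varphi(y)\|=6B+|j-y|_1\le12D+2$.

**Special points.** For $w\in[-1,1]^D$ and $t\in\mathbb R$, set
$$\sigma(w)=\frac{1+|w|_2^2}2\in[\tfrac12,1],\qquad K_t(w)=3B+1-\langle w,\mu\rangle+t\,\sigma(w).$$
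On the cube, we have
$$|w-y|_1=1-\langle w,y\rangle,\qquad\tfrac12|w-y|_2^2=\sigma(w)-\langle w,y\rangle.\tag{10}$$
Let $\omega_j=1-2p_j$, $u(j,w)=(0,w,\sigma(w)C(j))$ and $u(\bot,w)=(0,w,0)$. In the distance from these points to a label, the expression minimized in (5) increases with $\delta>1$, so its infimum is its value at $\delta=1$. Using (10),
$$\mathcal R_S(u(j,w),p)=K_{B\omega_j}(w),\qquad\mathcal R_S(u(\bot,w),p)=K_1(w),\qquad\mathcal R_S(\varphi(j),p)=K_{B\omega_j}(j)+2B\omega_j.\tag{11}$$

**A lower bound.** Suppose $\omega:=1-2\|p\|_\infty\ge0$, and let $\theta=\min(1,B\omega)$. For $u=(v,w,M)$ and $\bar w=\operatorname{clip}(w)$, we claim that
$$\mathcal R_S(u,p)\ge K_\theta(\bar w).\tag{12}$$

We first treat the matrix block. Let $s=\eta(M)$ and $\rho_y=\|M-C(y)\|_{\mathcal M}$. Any two of the $\rho_y$ sum to at least $2$. Any three sum to at least $3+|s|$, because in a row $i$ separating the three labels,
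$$\sum_a\|M_i-e_a\|_1=\sum_a\big(|M_{ia}-1|+2|M_{ia}|\big)\ge3+|s|.$$
Let $\rho_{(1)}\le\rho_{(2)}\le\rho_{(3)}$ be the three smallest values, and let $\pi=\max(\|p\|_\infty,1/3)$. Then
$$\mathbb E\rho_Y\ge\pi\rho_{(1)}+\pi\rho_{(2)}+(1-2\pi)\rho_{(3)}\ge(1-2\pi)(3+|s|)+2(3\pi-1).$$
The last expression equals $1+\min(\omega,1/3)\,|s|$. Since $B\ge3$, we get $B\,\mathbb E\rho_Y\ge B+\theta|s|$.

We now treat the infimum. Take any $\delta_y>\|v-y\|_\infty$, and set $Q_y=|\bar w-y|_2^2/2\le2$. Clipping does not increase distances to $y$, a maximum dominates a convex combination, and $1/\delta\ge2-\delta$. So the expression minimized in (5) is at least
$$2B+\theta|1-s|+(1-\theta)|\bar w-y|_1+\theta Q_y+(2B-\theta Q_y)(\delta_y-1).$$
The last term has nonnegative expectation. This is clear if all $\delta_y\ge1$. If $\delta_j<1$, then $\delta_y-1\ge1-\delta_j$ for all $y\ne j$, and the expectation is at least
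$$(1-\delta_j)\big((2B-2\theta)(1-p_j)-2Bp_j\big)\ge2(1-\delta_j)(B\omega-\theta)\ge0.$$
Adding the two bounds, and using (10) and $|s|+|1-s|\ge1$, proves (12).

By (11) and (12), $\mathcal R_S^*(p)=\min K_\theta$ over the cube. When $\theta>0$, the unique minimizer is $\operatorname{clip}(\mu/\theta)$, which proves claim 1. Together with (1), this also shows that the compact set of points in (11) contains a median of every $p$.

**Decoding the special points.** Let $\varepsilon$ be the surrogate excess of such a point, and let $z^*$ be an optimal prediction. Recall that $2\,\mathcal E(z,p)=\langle z^*-z,\mu\rangle$. In each case we define a prediction $z$, independently of $p$, such that
$$\mathcal E(z,p)\le\sqrt{2\varepsilon}+4\varepsilon.\tag{13}$$

*The point $\varphi(j)$.* Take $z=j$. By (11), $\varepsilon\ge2B\omega_j$, so (13) follows from (3).

*The point $u(\bot,w)$.* Take $z$ maximizing $\langle z,w\rangle$. Then $\varepsilon\ge K_1(w)-K_1(\mu)=|w-\mu|_2^2/2$, and
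$$2\,\mathcal E(z,p)\le\langle z^*-z,\mu-w\rangle\le2\sqrt{2\varepsilon}.$$

*The point $u(j,w)$.* Up to changing signs of coordinates, assume $j=(1,\dots,1)$. Let $\tilde w_i=\max(w_i,-1/B)$, and take $z$ maximizing $\langle z,\tilde w\rangle$.

Set $t=B\omega_j$ and $t_+=\max(t,0)$. Let $w^*=\operatorname{clip}(\mu/t)$ if $t>0$ and $w^*=j$ otherwise, and let $\nu=\mu-t_+w^*$. Since $\mu_i\ge-\omega_j$, we have $w_i^*\ge-1/B$ and $\nu_i\ge0$, and $\nu_i>0$ only if $w_i^*=1$. Expanding $K_t$ gives
$$\varepsilon\ge K_t(w)-K_t(w^*)\ge\frac{t_+}2|w-w^*|_2^2+\langle\nu,j-w\rangle\ge\frac{t_+}2|\tilde w-w^*|_2^2+\langle\nu,j-\tilde w\rangle.$$
Comparing with $K_1(w)$ also gives $t_+\le1+2\varepsilon$.

Since $\langle z,\tilde w\rangle\ge\langle j,\tilde w\rangle$, the $\tilde w_i$ with $z_i=-1$ have a nonpositive sum. Each of them is therefore at most $D/B=1/2$. Hence $1-z_i\le4(1-\tilde w_i)$ for all $i$, and $\langle\nu,j-z\rangle\le4\varepsilon$. Finally,
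$$2\,\mathcal E(z,p)\le t_+\langle z^*-z,w^*-\tilde w\rangle+\langle\nu,j-z\rangle\le2\sqrt{2t_+\varepsilon}+4\varepsilon\le2\sqrt{2\varepsilon}+8\varepsilon,$$
which is (13).

**End of the proof.** If $\|p\|_\infty>1/2$, the unique median is the embedded majority label by (1), and claim 2 holds. If $\|p\|_\infty<1/2$, apply (13) with $\varepsilon=0$. When $\theta=1$, use the point $u(\bot,\mu)$. Otherwise use $u(j,w^*)$ with $j$ a mode, for which $\tilde w=w^*$. With claim 1, this proves claim 2.

Since $\mathcal E\le1$, inequality (13) implies $\mathcal E(z,p)\le3\sqrt\varepsilon$. Apply Lemma 7 to the distance vectors of the special points, and decode the random special point as above. Jensen's inequality gives the bound of claim 3. Fixing any prediction in the support of $\hat z(u)$ gives a consistent deterministic decoding. ∎
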